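# Stable Random Sampling of Multi-Band Signals at a Constant Multiple of the Landau Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— Random sampling promises to acquire a wideband signal at a rate set by its occupied bandwidth, without an anti-aliasing filter. However, independent sampling instants leave arbitrarily long gaps, and the known stability guarantees need a logarithmic oversampling factor. In this paper, we show that a constant factor is enough for Poisson sampling on the real line. For every fixed spectral support of finite measure, sampling at an absolute constant times the Landau rate gives exact linear reconstruction with a bounded mean noise gain. At every rate above the Landau rate, the noise gain obeys a power-law tail bound that depends only on the oversampling ratio. Neither the number of bands nor the Nyquist rate enters these bounds. For stationary Gaussian signals with a bounded spectral density, the resulting error bounds are attained by a decoder that sees the whole sample record and does not know the support. Finally, we show that the constant factor cannot be smaller than $\pi$.

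## I. Introduction

A signal whose spectrum occupies a set $S$ cannot be stably sampled at a rate below the measure $|S|$, known as the Landau rate [2]. For multi-band radio signals, this can be far below the Nyquist rate. Sub-Nyquist sampling tries to approach the Landau rate, preferably with a sampler that does not depend on the positions of the bands [5].

The simplest such sampler uses the points of a Poisson process. It is classical that these samples determine the power spectrum without aliasing [3], [4]. Zandieh, Zareian, Azghani and Marvasti [1] argued that the signal itself can be recovered from them by iterative filtering or thresholding, at a constant multiple of the Landau rate, and they observed robustness to noise in simulations. Their analysis treats each residual as independent of the sampling instants, and it does not bound the effect of noise. We address the question behind their work: is Poisson sampling stable at a constant oversampling ratio, whatever the support is?

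Worst-case stability is impossible, because a Poisson process almost surely violates the sampling inequality [6]. The appropriate quantity is the noise gain of the best linear reconstruction, whose growth for low-pass signals was studied in [7]. For general spectra, the guarantees known to us lose a logarithm. Least squares with $k$ frequencies is stable with $O(k\log k)$ independent samples [8], [9]. The universal sampler of [10] uses $O(k\log^2k)$ samples, where $k$ is a statistical dimension. Random periodic patterns handle $k$ unit bands at rate $O(k\log k)$ [11]. On finite groups the logarithm can be necessary (see [12]), so it cannot be removed by matrix concentration alone.

Sampling sets with constant oversampling and uniform bounds do exist, but they are selected for the given spectrum [13]. Universal deterministic sets give stability with constants that depend on the spectrum [14], or give uniqueness [15].

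In this paper, we prove two bounds for the noise gain $K$ of Poisson sampling at rate $\rho|S|$. They hold for every fixed $S\subset\mathbb R$ of finite measure, bounded or not (Theorem 2):

$$\mathbb P(K>u)\le C(\rho)\,u^{-\gamma(\rho)}\quad(\rho>1),\qquad\qquad \mathbb EK\le C/\rho\quad(\rho\ge\rho_0).$$

Here $C$ and $\rho_0$ are absolute constants. The results concern optimal linear reconstruction; we make no claim about the particular iterations of [1].

The proof repeatedly adds a few samples and shrinks the set of times at which $K$ is large. It borrows the Turán inequality and the random lattice argument of Nazarov [16], a one-sided coupling in the spirit of Talagrand [17] and Marton [18], a counting argument of Clarkson–Shor type [19], and the odometer of the divisible sandpile [20]. The main new step is a recursive splitting of the spectrum (Theorem 1), which makes the added rates summable.

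Section II defines the noise gain and collects the tools. Section III proves the stability theorem. Section IV treats blind reconstruction and lower bounds, and Section V concludes. Two technical proofs are given in the Appendix.

## II. Noise Gain of Random Sampling

Let $S\subset\mathbb R$ be a Borel set with $0<|S|<\infty$. Let $V_S$ be the space of functions $f(t)=\int_S\hat f(\xi)e^{2\pi i\xi t}d\xi$ with $\hat f\in L^2$. They are continuous, and $|f(t)|^2\le|S|\,\|f\|^2$. We write $\|f\|_E$ for the norm in $L^2(E)$. For a discrete set $\Lambda$, we write $\|f\|_\Lambda^2=\sum_{s\in\Lambda}|f(s)|^2$.

Let $\Lambda$ be a Poisson process of rate $\lambda$. The *oversampling ratio* is $\rho=\lambda/|S|$, and the *noise gain* is

$$K_\Lambda(t)=\sup\{|f(t)|^2:\ f\in V_S,\ \|f\|_\Lambda\le1\}.\tag{1}$$

By duality, $K_\Lambda(t)$ is the least value of $\sum|c_s|^2$ over all formulas $f(t)=\sum_{s\in\Lambda}c_sf(s)$ that are valid whenever $f\in V_S$ and $\|f\|_\Lambda<\infty$. White noise of variance $\sigma^2$ on the samples therefore causes an error of variance $\sigma^2K_\Lambda(t)$. The gain decreases when samples are added, and its law does not depend on $t$. By a dilation, we may assume $|S|=1$ whenever this is convenient.

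We need to count dimensions per unit time. A random set, subspace or operator is *stationary* if it is a measurable function of some Poisson processes and this function commutes with time shifts. For a stationary closed subspace $Z\subset L^2(\mathbb R)$ with orthonormal basis $(f_k)$, put

$$\Pi_Z(t)=\sum_k|f_k(t)|^2,\qquad \dim Z=\mathbb E\int_0^1\Pi_Z(t)\,dt.$$

For subspaces of $\ell^2(\Lambda)$ or $\ell^2(\mathbb Z)$, the integral is replaced by a sum over the points in $[0,1)$. In a direct sum, the contributions are added. This is the Murray–von Neumann dimension (see [21, Ch. 1]). For a bounded stationary operator $A$, it has the following standard properties.

- (D1) $\dim V_S=|S|$. Dimension is additive for orthogonal sums and subadditive for closed spans.
- (D2) $\dim\overline{AZ}\le\dim Z$, with equality if $A$ is injective on $Z$. In particular, $\dim U\le\dim(U\cap Z^\perp)+\dim Z$.
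- (D3) If $a\|f\|^2\le\|Af\|^2\le b\|f\|^2$ on $Z$, then $a\dim Z\le\mathbb E\int_0^1\sum_k|Af_k|^2\le b\dim Z$.

These follow from polar decomposition, because $AA^*$ and $A^*A$ have the same expected trace per unit time. By stationarity, both traces equal $\sum_n\mathbb E\|1_{[0,1)}A1_{[n,n+1)}\|_{HS}^2$.

The quadratic form $\|f\|_\Lambda^2$ on $V_S$ is closed and almost surely densely defined. Let $U_\varepsilon(\Lambda)$ be its spectral subspace for $[0,\varepsilon]$. By (1),

$$\Pi_{U_\varepsilon(\Lambda)}(t)\le\varepsilon K_\Lambda(t).\tag{2}$$

The next lemma gives a converse, at the price of a few more samples.

*Lemma 1:* Let $|S|=1$ and $0<\varepsilon,p\le1$. Let $Y$ be a Poisson process of rate $\mu$, independent of $\Lambda$. Then

$$\mathbb P\Big(K_{\Lambda\cup Y}(0)>\frac{16}{\varepsilon p}\Big)\le2\Big(\frac{\dim U_\varepsilon(\Lambda)}{\mu}+p\Big).$$

*Proof:* The form $\|f\|_Y^2$ has expected trace $\mu$ per unit time. Hence $U'=V_S\ominus U_{1/p}(Y)$ has dimension at most $\mu p$. Let $Z$ be the closed span of $U_\varepsilon(\Lambda)$ and $U'$. Let $X\subset\ell^2(Y)$ be the closure of $\{z|_Y:z\in Z,\ \|z\|_Y<\infty\}$. Applying (D2) to the two projections of the closed graph $\{(z,z|_Y)\}$ gives $\dim X\le\dim Z$.

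Put $H=16/(\varepsilon p)$, and suppose that $y\in Y$ satisfies $K_{\Lambda\cup Y\setminus\{y\}}(y)>H$. Choose $f$ with $f(y)=1$ and $\|f\|^2_{\Lambda\cup Y\setminus\{y\}}\le1/H$. Its component orthogonal to $U_\varepsilon(\Lambda)$ has squared norm at most $1/(\varepsilon H)$. Let $v$ be the projection of this component on $U_{1/p}(Y)$. Then $f-v\in Z$ and $\|v\|_Y\le1/4$.

Thus the unit vector at $y$ is within $1/2$ of $X$, and $\Pi_X(y)\ge3/4$. The Mecke formula [22] gives $\frac34\mu\,\mathbb P(K_{\Lambda\cup Y}(0)>H)\le\dim X$, which proves the lemma. ∎

Our induction starts from the following weak bound, which is proved in the Appendix.

*Lemma 2:* For every $\rho>1$ and $\delta>0$, there is $H=H(\rho,\delta)\geq 1$ such that $\mathbb P(K_\Lambda(0)>H)\le\delta$ for every $S$.

## III. The Stability Theorem

We first show that the set where the gain is large remains sparse even after conditioning on a rare event. We then show that few signals can concentrate on such a set. Together, these facts improve a tail probability $\delta$ to $\delta^{3/2}$.

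### A. The Set of Large Noise Gain

A stationary set $\Omega\subset\mathbb R$ is *$(\delta,w,p)$-tame* if $\mathbb P(0\in\Omega)\le\delta$ and the following holds. For every event $\mathcal E$ of probability at least $p$, the underlying processes conditioned on $\mathcal E$ can be coupled with a stationary set $\Omega'$ so that

$$\mathbb P(0\in\Omega')\le\delta,\qquad\mathbb P(|\Omega\setminus\Omega'|\le w)\ge3/4.$$

*Lemma 3:* Let $|S|=1$, let $\lambda,H,L\ge1$, and let $0<\eta\le1$. Put $\delta=e^{-L}$ and $k=\lceil20L/\eta\rceil$. Suppose that $\mathbb P(K(0)>H)\le\delta$ at rate $\lambda$. Then, at rate $(1+2\eta)\lambda$, the set $\Omega=\{t:K(t)>81^kH\}$ is $(\delta,12k/\eta,\delta^2)$-tame.

*Proof:* The bound on $\mathbb P(0\in\Omega)$ follows from monotonicity. Write the samples as $\Lambda_1\cup Y$, where the two processes are independent and have rates $\lambda_1=(1+\eta)\lambda$ and $\eta\lambda$. Fix $\mathcal E$ with $\mathbb P(\mathcal E)\ge\delta^2$.

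We first construct the coupling. Given $\mathcal E$, the law of $\Lambda_1$ has relative entropy at most $2L$ with respect to its original law. Order $\mathbb R$ by a measure-preserving Borel bijection with $[0,\infty)$. By Girsanov's theorem for point processes [23], the conditioned process has a predictable intensity $\alpha$, and

$$\mathbb E\int\phi(\alpha)\,dt\le2L,\qquad\phi(\alpha)=\alpha\log(\alpha/\lambda_1)-\alpha+\lambda_1.$$

Keep each of its points with probability $\min(1,\lambda/\alpha)$, and add new points with intensity $(\lambda-\alpha)_+$. The result $\Lambda'$ has constant intensity $\lambda$, so it is Poisson by Watanabe's theorem [23]. For $\alpha\le\lambda$, we have $\phi(\alpha)\ge(\lambda_1-\alpha)^2/(2\lambda_1)\ge\eta(\lambda-\alpha)$. Hence $\Lambda'\setminus\Lambda_1$ has at most $k$ points with probability at least $9/10$. Assume this from now on, and put $\Omega'=\{K_{\Lambda'}>H\}$.

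For $t\notin\Omega'$, take the reconstruction coefficients of least norm for $\Lambda'$. Let $a(t)\in\mathbb C^k$ list those that belong to $\Lambda'\setminus\Lambda_1$, padded with zeros. Put $a=0$ on $\Omega'$. Define $\mathcal B(Y)$ as the set of $t$ for which $a(t)$ is not a finite combination $\sum_{y\in Y}\beta_ya(y)$ with $\sum|\beta_y|\le3^k$.

Let $\|f\|_{\Lambda_1\cup Y}\le1$, and let $z$ list the values of $f$ on $\Lambda'\setminus\Lambda_1$. Then $|f(t)-a(t)\cdot z|\le\sqrt H$ off $\Omega'$, so $|a(y)\cdot z|\le2\sqrt H$ for all $y\in Y$. Consequently, $|f|\le(2\cdot3^k+1)\sqrt H$ off $\Omega'\cup\mathcal B(Y)$. This shows that $\Omega\setminus\Omega'\subset\mathcal B(Y)$.

To bound $|\mathcal B(Y)|$, fix the bounded function $a$. Call a $k$-point set $J\subset Y$ *exposed* if $J\subset\mathcal B(Y\setminus J)$. Given such a set, visit points of $Y$ as follows. By a fixed rule, choose an unvisited $y$ whose vector $a(y)$ has at least half the supremal distance, among unvisited points, from the span of the accepted vectors. Skip $y$ if $y\in J$, and accept it otherwise. Stop when the supremal distance is zero.

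There are at most $k$ acceptances and $k$ skips. Every unvisited vector is a combination of the accepted ones, with coefficients satisfying $|\beta_j|\le2+2\sum_{j'>j}|\beta_{j'}|$. Thus $\sum|\beta_j|\le3^k$, and so every point of $J$ was visited. The sequence of decisions therefore determines $J$, and there are at most $4^k$ exposed sets. The multivariate Mecke formula [22] gives

$$\mathbb E\big(\eta\lambda|\mathcal B(Y)|\big)^k\le k!\,4^k,\qquad\text{hence}\qquad\mathbb P\big(|\mathcal B(Y)|>12k/\eta\big)\le3^{-k}.$$

The process $\Lambda'$ is drawn from $\Lambda_1$ without using $Y$. Conditioning on $\mathcal E$ therefore raises the last probability to at most $3^{-k}\delta^{-2}\le1/10$. The two failure probabilities add up to less than $1/4$. ∎

### B. Small Time–Bandwidth Product

We use the Turán–Nazarov inequality [16]. If $\Phi$ is a trigonometric polynomial on $\mathbb T=\mathbb R/\mathbb Z$ with at most $n+1$ terms, and $E\subset\mathbb T$ has positive measure, then

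$$\sum_j|\hat\Phi(j)|\le(C_N/|E|)^n\sup_E|\Phi|,\tag{3}$$

where $C_N$ is absolute.

*Lemma 4:* There is an absolute $C_0\ge1$ with the following property. Let $\Omega$ be $(\delta,w,p)$-tame, let $m=w|S|$, and suppose that $\delta\le e^{-C_0(1+m)}$. Then there is a stationary subspace $Z\subset V_S$ with $\dim Z\le(4p+\delta^2)|S|$ such that

$$\|f\|\le e^{C_0(1+m)}\|f\|_{\Omega^c}\qquad(f\in V_S\ominus Z).$$

*Proof:* Let $|S|=1$, $n=\lceil48m\rceil$ and $q=16(n+1)$. Choose $v$ uniformly in $[1/4,1/2]$. Summing over $j$ shows that every nonnegative Borel function $\psi$ satisfies

$$\mathbb E_v\sum_{j\ne0}\psi(vj)\le6\int\psi.\tag{4}$$

Let $\Gamma\subset\mathbb T$ be the complement of $-vS$ modulo 1, so that $|\Gamma|\ge1/2$. Choose $h_1,\dots,h_q$ independently and uniformly in $\Gamma$, and put $\Theta=\bigcap_l(\Gamma-h_l)$. With $e_j(\theta)=e^{2\pi ij\theta}$, define

$$A_lg(t)=\sum_{j\ne0}g(t+vj)\,e_j(h_l)\int_\Theta e_j,\qquad\mathcal Q(g)=\mathbb E_{v,h}\sum_{l=1}^q|A_lg(0)|^2.$$

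Each $A_l$ is a Fourier multiplier whose values are $1-|\Theta|$ and $-|\Theta|$. Its norm is thus at most 1.

*Claim.* There is $H_0=e^{O(1+m)}$, $H_0\ge1$, such that every event $\mathcal E$ of probability at least $p$ contains an outcome for which

$$|f(0)|^2\le H_0\big(\mathcal Q(g)+\delta\|g\|^2\big)\quad\text{for all }f\in V_S,\text{ where }g=f1_{\Omega^c}.\tag{5}$$

To prove the claim, take the coupling for $\mathcal E$. Let $\pi$ be the orthogonal projection in $L^2(\Theta)$ onto the closed span of $\{e_j:vj\in\Omega'\}$. For fixed $(v,h)$, property (D2) on $\ell^2(\mathbb Z)$ gives $\mathbb E\|\pi e_0\|^2\le\delta$. We can therefore fix an outcome with $|\Omega\setminus\Omega'|\le m$ and $\mathbb E_{v,h}\|\pi e_0\|^2\le2\delta$. Put $N=\{j\ne0:vj\in\Omega\setminus\Omega'\}$. We discard four sets of pairs $(v,h)$, each of probability at most $1/8$, to obtain the following properties.

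1. $\#N\le n$. This follows from (4).
2. $\|\pi e_0\|^2\le16\delta$. This follows from Markov's inequality.
3. $|\Theta|\ge2^{-q-3}$. Indeed, the density of $h$ on $\mathbb T^q$ is $|\Gamma|^{-q}1_{\{0\in\Theta\}}$. Averaging over a common shift of the $h_l$ gives $\mathbb P(|\Theta|<b\mid v)=|\Gamma|^{-q}\int|\Theta|1_{\{|\Theta|<b\}}dh\le2^qb$.
4. On a set of measure at least $1/4$, every $\Phi$ with frequencies in $N\cup\{0\}$ satisfies $|\Phi|\le(n+1)\max_l|\Phi(h_l)|$. Indeed, among $q+1$ evaluation functionals, a basis of maximal volume expresses all the others with coefficients of modulus at most 1. By exchangeability, the inequality fails on an expected fraction at most $(n+1)/(q+1)\le1/16$ of $\Gamma$.

By property 4 and (3), $|\hat\Phi(0)|\le R\max_l|\Phi(h_l)|$, where $R=(n+1)(4C_N)^n$. By duality, there are $\beta_l$ with $\sum|\beta_l|\le R$ such that $c_j=\sum_l\beta_le_j(h_l)$ equals 1 at $j=0$ and vanishes on $N$.

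Let $f\in V_S$. For almost every $v$, the series $\sum_jf(vj)e_j$ lies in $L^2(\mathbb T)$ and vanishes on $\Gamma$. Hence $\sum_jc_jf(vj)e_j=0$ on $\Theta$. Take the inner product of this identity with $e_0-\pi e_0$. Every term with $j\ne0$ and $vj\in\Omega$ disappears, since either $j\in N$ or $vj\in\Omega'$. If $C_0$ is large, then $\langle e_0,e_0-\pi e_0\rangle\ge|\Theta|-16\delta\ge2^{-q-4}$. We obtain

$$|f(0)|\le2^{q+4}R\Big[\max_l|A_lg(0)|+4\sqrt\delta\Big(\sum_{j\ne0}|g(vj)|^2\Big)^{1/2}\Big].$$

Squaring, averaging over the remaining pairs $(v,h)$, and using (4) proves the claim.

Now put $\varepsilon=1/(8qH_0)$, and let $Z$ be the spectral subspace of the form $\|f\|^2_{\Omega^c}$ on $V_S$ for $[0,\varepsilon]$. Let $(f_k)$ be an orthonormal basis of $Z$, and put $g_k=f_k1_{\Omega^c}$. When (5) holds, the Riesz theorem writes $f(0)$ as a sum of two linear functionals, with squared moduli at most $H_0\mathcal Q(g)$ and $H_0\delta\|g\|^2$. Therefore

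$$\Pi_Z(0)\le2H_0\Big(\sum_k\mathcal Q(g_k)+\delta\varepsilon\Big).$$

By the claim, this inequality fails with probability less than $p$. Also, $\Pi_Z\le1$, and $\|f\|_\Omega^2\ge\|f\|^2/2$ on $Z$. Using (D3) twice, we get

$$\dim Z\le2\,\mathbb E\big[1_{\{0\in\Omega\}}\Pi_Z(0)\big]\le2p+4H_0q\varepsilon\dim Z+4H_0\varepsilon\delta^2.$$

Thus $\dim Z\le4p+\delta^2$. On $V_S\ominus Z$, we have $\|f\|\le\varepsilon^{-1/2}\|f\|_{\Omega^c}$. ∎

### C. Splitting the Spectrum

Lemma 4 needs $m$ to be a small multiple of $L=\log(1/\delta)$, whereas Lemma 3 gives $m$ of order $L/\eta^2$. We close this gap by filtering. For this purpose, we must enlarge $\Omega$ so that filters do not spread large values outside it.

Let $P_y$ denote convolution with the Poisson kernel $y/(\pi(t^2+y^2))$. Given $W>0$, put $P=P_{1/(2\pi W)}$. For a Borel set $E$ and $\nu,\tau>0$, define an increasing sequence of functions and a set by

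$$u_0=0,\qquad u_{k+1}=(Pu_k+\nu1_E-\tau)_+,\qquad E^{\nu,\tau}=\{\lim_ku_k>0\}.$$

We call $E^+=E^{\tau+2,\tau}$ the *$(W,\tau)$-enlargement* of $E$. The next lemma is proved in the Appendix.

*Lemma 5:* (a) If $E\subset E_1\cup E_2$, then $E^{\nu,\tau_1+\tau_2}\subset E_1^{\nu,\tau_1}\cup E_2^{\nu,\tau_2}$.

(b) $|E^{\nu,\tau}|\le(\nu/\tau)|E|$. For stationary sets, the same inequality holds for the probability of containing 0.

(c) Let $f\in V_{[-W,W]}$, $z\in\mathbb C$ and $\zeta=2\pi W|z|$. Then

$$\|f(\cdot+z)\|_{(E^+)^c}\le2e^{(1+4\tau)(1+\zeta)}\|f\|_{E^c}.$$

If $z$ is real and $\tau\le1$, the exponent can be replaced by $3+5\sqrt\tau\,\zeta$.

By (a) and (b), if $\Omega$ is $(\delta,w,p)$-tame and $\tau=\tau_1+\tau_2$, then

$$\Omega^+\text{ is }\Big(\frac{\tau+2}{\tau_1}\,\delta,\ \frac{\tau+2}{\tau_2}\,w,\ p\Big)\text{-tame}.\tag{6}$$

For a finite union of enlargements or translates of $\Omega$, the first two parameters add, because one coupling serves all of them.

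*Theorem 1:* There are absolute constants $C_1\geq1$ and $L_*$ with the following property. Let $L\ge L_*$, $2\le Q\le L$ and $\delta=e^{-L}$. If $\Omega$ is $(\delta,w,\delta^2)$-tame and $w|S|\le QL$, then there is a stationary subspace $Z\subset V_S$ with $\dim Z\le\delta^{7/4}|S|$ such that

$$\|f\|\le\exp(Q^{C_1}L)\,\|f\|_{\Omega^c}\qquad(f\in V_S\ominus Z).$$

*Proof:* Put $p=e^{-2L}$ and $\ell=L/(4C_0)\ge1$. Fix

$$s=25,\qquad\epsilon=\frac1{20(s+1)},\qquad\tau=\Big(\frac{\epsilon}{20\pi}\Big)^2,\qquad M_1=\frac{4(\tau+2)}\tau.$$

We choose further absolute constants in the following order. The integer $r$ is large, as specified in Step 2. The number $\theta>0$ satisfies $(r+1)\theta\le1/2$ and $M_1(s+1)\theta\le1/2$, and $\kappa=1-\theta/2$. The number $\tau'>1$ satisfies $(1-\theta)(\tau'+2)/(\tau'-1)\le\kappa$. We put $M=\max(r+1,M_1,\tau'+2)$. Finally, $B$ is sufficiently large.

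Let $N_0=4$ and $N_i=((B/\kappa)^iL)^3N_{i-1}$. We prove the following statement for all $S$, by induction on $i$.

> If $\Omega$ is $(\delta',w,p)$-tame, $M^i\delta'\le e^{-L/2}$, and $m=w|S|\le\kappa^{-i}\ell$, then $\|f\|\le e^{C_0(1+B^im)}\|f\|_{\Omega^c}$ on the orthogonal complement of a stationary subspace of dimension at most $N_i(p+(M^i\delta')^2)|S|$.

This implies the theorem. Indeed, we can take $i=O(\log Q)$. Then $B^i$ and $M^i$ are $Q^{O(1)}$, and $N_i(1+M^{2i})=e^{O(\log^2L)}\le e^{L/4}$.

Lemma 4 proves the statement when $m\le\ell$. Suppose that $m>\ell$, so $i\ge1$, and put $D=C_0B^im\ge BL/4$. After a modulation and a dilation, we may assume that $[-1,1]$ contains at least a fraction $1-\theta$ of the measure of $S$, while no interval of length 1 does.

A *test* consists of a bounded multiplier $T:V_S\to V_{S'}$, with $S'\subset S$, and an $(M\delta',w',p)$-tame set $\tilde\Omega$, such that $m'=w'|S'|\le\kappa m$. The induction hypothesis gives a subspace $Z'$ such that, for $f\perp T^*Z'$,

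$$\|Tf\|\le e^{C_0+m'D/(Bm)}\|Tf\|_{\tilde\Omega^c}\le e^{2D/B}\|Tf\|_{\tilde\Omega^c}.\tag{7}$$

Below we list fewer than $D^3-1$ tests and a set $S_0\subset S$ with $|S_0|\le p|S|$. The list does not depend on $f$. Let $Z$ be the closed span of $V_{S_0}$ and all the spaces $T^*Z'$. By (D1) and (D2), it has the required dimension.

Suppose that $f\in V_S\ominus Z$ satisfies $\|f\|=1$ and $\|f\|_{\Omega^c}\le e^{-D}$. We derive a contradiction. Let $f_j$ be the part of $f$ with spectrum in $[-2^j,2^j]$, and put

$$b_j=e^{-D}+\|f-f_j\|.$$

The sequence $b_j$ is nonincreasing, it lies in $[e^{-D},2]$, and $\|f_j\|_{\Omega^c}\le b_j$.

*Step 1: distant frequencies.* Put $G=\lceil2D/r\rceil+3$, so that $s<G\le3D/r$. Let $h$ be uniform in $[0,2^{-G}]$. For $|\xi|>2^G$, we have $|1-e^{2\pi i\xi h}|\ge1$ with probability at least $1/2$. We can therefore fix $\lceil3L\rceil$ values of $h$ such that one of them satisfies this inequality for each $\xi\in S$ with $|\xi|>2^G$, outside a set $S_0$ of measure at most $p|S|$.

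For each of these values, use the multiplier $(1-e^{2\pi i\xi h})^r1_{\{|\xi|>1\}}$ and the set $\tilde\Omega=\bigcup_{k=0}^r(\Omega-kh)$. This is a test, because $m'\le(r+1)\theta m$. The $r$-th difference of $f$ has norm at most $2^re^{-D}$ off $\tilde\Omega$. The $r$-th difference of $f_0$ has total norm at most $(2\pi2^{-G})^r\le e^{-D}$. By (7),

$$b_G\le e^{-D}\big(1+\lceil3L\rceil2^{r+1}e^{2D/B}\big)\le e^{-3D/4}.\tag{8}$$

*Step 2: intermediate frequencies.* For integers $s\le j<G$ and $1\le n\le D+2$, put $h=2^{-j-2}$ and consider the maximally flat filter [25]

$$\psi(\xi)=\sum_{k=n}^{2n}\binom{2n}k\sin^{2k}(\pi h\xi)\cos^{4n-2k}(\pi h\xi).$$

It satisfies $0\le\psi\le1$, it is at least $1/2$ for $2^j\le|\xi|\le2^{j+1}$, and it has a zero of order $2n$ at the origin. The corresponding operator $\Psi$ is therefore a combination of the shifts by $kh$, $|k|\le2n$, with coefficients of modulus at most 1. It annihilates polynomials of degree less than $2n$.

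Use $Tf=\Psi(f_{j+1}-f_{j-s})$. Let $\tilde\Omega$ be the union of the $(2^{j+1},\tau)$- and $(2^{j-s},\tau)$-enlargements of $\Omega$. By (6), with $\tau_1=\tau_2$, the time–bandwidth product is

$$m_j=M_1w\,\big|S\cap\{2^{j-s}<|\xi|\le2^{j+1}\}\big|.$$

Since $\sum_jm_j\le M_1(s+1)\theta m\le m/2$, these are tests.

Lemma 5(c) for real shifts gives

$$\|\Psi f_{j+1}\|_{\tilde\Omega^c}\le2(4n+1)e^{3+10\pi\sqrt\tau\,n}\,b_{j+1}\le Ce^{\epsilon n}b_{j+1}.$$

For $f_{j-s}$, expand around each $t$ and use Cauchy's estimates on the circle $|z|=n2^{s-j}$. The shifts are at most $2^{-s-1}$ times this radius. Hence $|\Psi f_{j-s}(t)|$ is at most $2(4n+1)4^{-(s+1)n}$ times the mean of $|f_{j-s}(t+z)|$ over the circle. By Lemma 5(c),

$$\|\Psi f_{j-s}\|_{\tilde\Omega^c}\le4(4n+1)4^{-(s+1)n}e^{5+10\pi n}\,b_{j-s}\le Ce^{-n}b_{j-s}.$$

In both estimates, $C$ is absolute and does not depend on $r$.

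Choose $n=n_j=\lfloor\log(b_{j-s}/b_{j+1})\rfloor+1$. Since $b_j\le b_{j+1}+2\|Tf\|$, the first inequality in (7) gives

$$\log(b_j/b_{j+1})\le C_2+\epsilon n_j+\frac{m_jD}{Bm},$$

where $C_2$ does not depend on $r$. Telescoping shows that $\sum_jn_j\le G+(s+1)(D+1)$. We take $r\ge30(C_2+1)$ and sum over $j$ to obtain

$$\log(b_s/b_G)\le(C_2+1)G+\frac{D+1}{20}+\frac DB\le\frac D4.$$

Together with (8), this gives $b_s\le e^{-D/2}$.

*Step 3: central frequencies.* Put $W=2^s$ and $h=1/(4W)$. For each multiple $a$ of $1/4$ in $[-W,W]$, let $T_a$ have the multiplier

$$\cos^{2n}\big(\pi h(\xi-a)\big)\,1_{\{|\xi|\le W,\ |\xi-a|\le1/2\}},$$

where $n$ is fixed below. Let $\tilde\Omega$ be the $(W,\tau')$-enlargement of $\Omega$. The output spectrum has measure at most $(1-\theta)|S|$. By (6), with $\tau_1=1$, these are tests.

Put $\alpha=\cos^2(\pi h/8)$, $\beta=\cos^2(\pi h/2)$ and $c=\frac12(8W+1)^{-1/2}$. Every frequency of $f_s$ is within $1/8$ of some $a$, and $\|f_s\|\ge1/2$. Hence $\|T_af\|\ge c\alpha^n$ for some $a$.

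The cosine factor is a combination of shifts of length at most $nh$, and the moduli of its coefficients sum to 1. On the part of $[-W,W]$ that was cut off, it is at most $\beta^n$. Lemma 5(c) and (7) yield

$$c\alpha^n\le e^{2D/B}\Big(\beta^n+2e^{(1+4\tau')(1+2n)}e^{-D/2}\Big).$$

Since $\beta<\alpha$ and $D/B\ge1$, we can choose $n=\lceil C_3D/B\rceil$, with $C_3$ independent of $B$, so that the first term on the right is less than $c\alpha^n/2$. For large $B$, so is the second. This contradiction completes the induction. ∎

### D. The Main Result

*Theorem 2:* Let $S\subset\mathbb R$ be a Borel set of finite positive measure, and let $\Lambda$ be a Poisson process of rate $\rho|S|$.

(a) For every $\rho>1$, there are $C(\rho)$ and $\gamma(\rho)\in(0,1/2]$, independent of $S$, such that

$$\mathbb P\big(K_\Lambda(0)>u\big)\le C(\rho)\,u^{-\gamma(\rho)}\qquad(u>0).$$

(b) There are absolute constants $\rho_0$ and $C$ such that $\mathbb EK_\Lambda(0)\le C/\rho$ for all $\rho\ge\rho_0$.

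*Proof:* Let $|S|=1$. Suppose that $\mathbb P(K(0)>H)\le\delta=e^{-L}$ at some rate $\lambda\ge1$, where $H\ge1$ and $L\ge L_*$. Let $0<\eta\le1$, and assume that $Q=252/\eta^2$ is at most $L$.

At rate $(1+2\eta)\lambda$, Lemma 3 applies to $\Omega=\{K>H'\}$, where $H'=81^{\lceil20L/\eta\rceil}H$. It gives $w\le QL$. Let $Z$ be the subspace from Theorem 1, and put $D=Q^{C_1}L$ and $\varepsilon=\delta^2e^{-2D}/H'$. By (D3) and (2),

$$e^{-2D}\dim(U_\varepsilon\cap Z^\perp)\le\mathbb E\int_0^11_{\Omega^c}\,\Pi_{U_\varepsilon}\,dt\le\varepsilon H'.$$

Hence $\dim U_\varepsilon\le2\delta^{7/4}$ by (D2). Apply Lemma 1 with $\mu=\eta\lambda$ and $p=\delta^2$. The resulting probability is at most $6\delta^{7/4}/\eta$, which is at most $\delta^{3/2}$ if $L_*$ is large. We have proved that

$$\mathbb P\big(K(0)>H\exp(Q^{C_1+1}L)\big)\le e^{-3L/2}\quad\text{at rate }(1+3\eta)\lambda.\tag{9}$$

Given $\rho>1$, put $\lambda_0=(1+\rho)/2$, and choose $\eta_*\in(0,1]$ with $e^{12\eta_*}\lambda_0\le\rho$. Put $L_j=(3/2)^jL_0$, where $L_0\ge L_*$ is so large that $252(1+j)^4/\eta_*^2\le L_j$ for all $j\geq0$. Lemma 2 gives a threshold $H_0$ with tail probability at most $e^{-L_0}$ at rate $\lambda_0$. All these numbers depend only on $\rho$.

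Fix $J\ge1$, and apply (9) for $j=0,\dots,J-1$ with

$$\eta_j=\frac{\eta_*}{(1+\min(j,J-j))^2}.$$

Since $\sum_j\eta_j\le4\eta_*$, the final rate is at most $\rho$. The logarithm of the final threshold is at most

$$\log H_0+L_J\sum_{k\ge1}\Big(\frac{252(1+k)^4}{\eta_*^2}\Big)^{C_1+1}\Big(\frac23\Big)^k\le A(\rho)L_J.$$

Thus $\mathbb P(K_\Lambda(0)>e^{A(\rho)L_J})\le e^{-L_J}$ for every $J$. Part (a) follows with $\gamma=\min\{1/2,\,2/(3A(\rho))\}$.

For (b), let $n=\lceil2/\gamma(2)\rceil$ and $\rho_0=2n$. At rate $\rho_0$, the samples are a union of $n$ independent processes of rate 2. The gain is at most the smallest of their gains, so its tail is $O(u^{-2})$. Its mean is therefore at most an absolute constant $C'$.

For $\rho\ge\rho_0$, the samples contain $N=\lfloor\rho/\rho_0\rfloor$ independent processes of rate $\rho_0$. Averaging their reconstruction formulas gives $\mathbb EK_\Lambda(0)\le C'/N\le2C'\rho_0/\rho$. ∎

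## IV. Reconstruction and Lower Bounds

### A. Reconstruction Without Knowledge of the Support

Let $x$ be a real, zero-mean, stationary Gaussian process with covariance $R$, whose spectral density is bounded and vanishes outside $S$. We observe the pairs $(s,y_s)$, $s\in\Lambda$, where $y_s=x(s)+n_s$. The $n_s$ are independent zero-mean Gaussian variables of variance $\sigma^2\ge0$. The signal, the noise and $\Lambda$ are independent.

*Theorem 3:* There is a single decoder $\hat x$, which uses the entire sample record and no knowledge of $S$, $R$ or $\sigma$, such that

$$\mathbb E|x(t)-\hat x(t)|^2\le\begin{cases}2C(\rho)\,R(0)^{1-\gamma(\rho)}\sigma^{2\gamma(\rho)},&\rho>1,\\[2pt] C\sigma^2/\rho,&\rho\ge\rho_0.\end{cases}$$

In particular, noiseless recovery is exact at every rate above the Landau rate.

*Proof:* Fix $\Lambda$ with $K_\Lambda(t)<\infty$. By (1) and the separation theorem for convex sets, $e^{2\pi i\xi t}$ is a limit in $L^2(S)$ of finite sums $\sum c_se^{2\pi i\xi s}$ with $\sum|c_s|^2\le K_\Lambda(t)$. Since the spectral density is bounded, the conditional variance of $x(t)$ given the samples is at most $\min\{R(0),\sigma^2K_\Lambda(t)\}$. Theorem 2 now gives both bounds for the conditional mean.

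The conditional mean is determined by the data, $R$ and $\sigma$. These parameters can be read from the record, as in [3], [4]. Indeed, $x$ is mixing, so the marked sample process is ergodic. Its rate $\lambda$ is obtained by counting. For each continuous compactly supported $\psi$, almost surely,

$$\frac1T\sum_{s\in\Lambda\cap[0,T]}\ \sum_{s'\in\Lambda\setminus\{s\}}y_sy_{s'}\psi(s'-s)\longrightarrow\lambda^2\int R\psi.$$

A countable family of such functions determines $R$. The average of $y_s^2$ then determines $\sigma^2$. ∎

### B. Necessary Conditions

The next theorem shows that the range $\rho>1$, the power-law form of the tail, and the order $1/\rho$ in Theorem 2 cannot be improved.

*Theorem 4:* (a) For every $S$, if $K_\Lambda(0)<\infty$ almost surely, then $\rho>1$ and $\mathbb EK_\Lambda(0)\ge1/(\rho-1)$.

(b) If $S$ is an interval, then $\mathbb P(K_\Lambda(0)>u)\ge u^{-\rho/\pi-o(1)}$ as $u\to\infty$. In particular, $\mathbb EK_\Lambda(0)=\infty$ for $\rho<\pi$.

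*Proof:* (a) The gain is finite at all rational times, so sampling is injective on $V_S$. Let $X\subset\ell^2(\Lambda)$ be the closure of the space of square-summable sample sequences. Applying (D2) to the graph of the sampling map gives $\dim X=|S|$. For $s\in\Lambda$, we have $\Pi_X(s)=K'/(1+K')$, where $K'=K_{\Lambda\setminus\{s\}}(s)$. By the Mecke formula,

$$\mathbb E\,\frac{K_\Lambda(0)}{1+K_\Lambda(0)}=\frac1\rho.$$

Hence $\rho>1$, and Jensen's inequality gives the bound on the mean.

(b) Let $S=[-1/2,1/2]$. The function $f(t)=\sin(\pi\sqrt{t^2-a^2})/(\pi\sqrt{t^2-a^2})$ belongs to $V_S$. It satisfies $f(0)=\sinh(\pi a)/(\pi a)$ and $\int_{|t|>a}f^2\le1$. With probability at least $e^{-2\rho a}/2$, there is no sample in $[-a,a]$ and $\|f\|_\Lambda^2\le2\rho$. On this event, $K_\Lambda(0)\ge f(0)^2/(2\rho)$. Letting $a\to\infty$ proves the claim. ∎

## V. Conclusion

We have shown that Poisson sampling on the real line, at an absolute constant times the Landau rate, has a bounded mean noise gain for every fixed support of finite measure. A uniform power-law tail bound holds at every rate above the Landau rate. For stationary Gaussian signals with a bounded spectral density, the corresponding error bounds need no knowledge of the support. Our proof gives a very large value of $\rho_0$, while Theorem 4 shows only that $\rho_0\ge\pi$. The best constant, and the analysis of decoders that use a finite record, are not addressed here.

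## Appendix

*Proof of Lemma 2:* We begin on the circle. Fix integers $n_1<\dots<n_k$ and independent uniform points $t_1,\dots,t_M\in\mathbb T$, where $M>k$. Let $d_{j,m}$ be the Gram determinant of the first $j$ exponentials on the first $m$ points, with $d_{0,m}=1$. For $m\ge j$, it is a nonzero trigonometric polynomial in the points, so $F_j(m)=\mathbb E\log d_{j,m}$ is finite.

For $m\ge j-1$, the ratio $d_{j,m}/d_{j-1,m}$ is the least value of $\sum_{l\le m}|\Phi(t_l)|^2$ over polynomials $\Phi$ with frequencies $n_1,\dots,n_j$ and last coefficient 1. Let $\Phi_m$ be the minimizer. The recursive least squares formula is

$$\frac{d_{j,m+1}}{d_{j-1,m+1}}=\frac{d_{j,m}}{d_{j-1,m}}+|\Phi_m(t_{m+1})|^2\,\frac{d_{j-1,m}}{d_{j-1,m+1}}.$$

Jensen's formula gives $\mathbb E\log|\Phi_m(t_{m+1})|\ge0$, as in Szegő's bound for the prediction error. Put $a=m-j+1$. For $1\le b\le a$, apply the inequality of arithmetic and geometric means to the last $b$ increments. This gives

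$$F_j(m)\ge\log b+\Big(1-\frac1b\Big)F_{j-1}(m)+\frac1bF_{j-1}(m-b).$$

Take $b=\lceil a^2/(2M)\rceil$. In the two terms on the right, $a$ is replaced by $a+1$ and $a+1-b$. With the displayed weights, these values have mean $a$ and variance $b-1$, and both are at least $a/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, their mean logarithm is at least $\log a-1/(2M)$. Induction on $j$ now gives

$$F_j(m)\ge j\Big(\log\frac{(m-j+1)^2}{2M}-\frac jM\Big).$$

Let $K_m$ be the noise gain of these $k$ frequencies for the first $m$ points. Then $F_k(m+1)-F_k(m)=\mathbb E\log(1+K_m(0))$, which decreases with $m$. Also, $F_k(M)\le k\log M$ by Hadamard's inequality. Summing from $m=\lfloor(k+M)/2\rfloor$ gives

$$\mathbb E\log(1+K_M(0))\le\frac{2k}{M-k}\log\frac{8eM^2}{(M-k)^2}.\tag{10}$$

Next, let $S'$ be compact with $|S'|\le1$, and let $\Lambda$ have rate $\lambda>1$. Choose a finite union of intervals $S''$ that contains a neighborhood of $S'$ and has measure at most $(1+\lambda)/2$. On the circle of length $T$, use the frequencies $S''\cap T^{-1}\mathbb Z$ and the samples $\Lambda\cap[-T/2,T/2)$. The ratio $M/k$ tends to $\lambda/|S''|>1$, and (10) applies conditionally on $M$.

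Suppose that $f\in V_{S'}$ satisfies $|f(0)|^2>H\|f\|_\Lambda^2$. Multiply $f$ by a narrow-band Schwartz function of modulus at most 1 that equals 1 at the origin. The $T$-periodizations of the product show that the gain on the circle exceeds $H$ for all large $T$. By (10), Markov's inequality and Fatou's lemma, the gain $K'$ for $S'$ satisfies

$$\mathbb P(K'(0)>H)\le C(\lambda)/\log(1+H).$$

Finally, let $|S|=1$ and $\lambda=(1+\rho)/2$. Take a compact $S'\subset S$ with $|S\setminus S'|\le p$. As in (2), the subspace $U=U_\varepsilon(\Lambda)\cap V_{S'}$ satisfies $\Pi_U\le\min(1,\varepsilon K')$. Therefore

$$\dim U_\varepsilon(\Lambda)\le p+\varepsilon H+\frac{C(\lambda)}{\log(1+H)}.$$

This is at most $3p$ for suitable $H$ and $\varepsilon$ that depend only on $\rho$ and $p$. Lemma 1, with $\mu=\rho-\lambda$ and $p$ small, completes the proof. ∎

*Proof of Lemma 5:* Part (a) follows by induction on $k$, since $(x+y)_+\le x_++y_+$. For (b), integrate the recursion over $\{u_{k+1}>0\}$ to get

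$$\int u_{k+1}\le\int u_k+\nu|E|-\tau\,|\{u_{k+1}>0\}|.$$

Since $u_{k+1}\ge u_k$, the bound follows by letting $k\to\infty$. For stationary sets, replace the integrals by expectations at 0.

For (c), we use the classical inequality

$$\log|f(t+iy')|\le2\pi Wy+P_y\log|f|(t),\qquad|y'|\le y,\tag{11}$$

for nonzero $f\in V_{[-W,W]}$. For $|y'|=y$, this is the Poisson majorant. The right side is nondecreasing in $y$: by Akhiezer's factorization, it equals $\log|F(t+iy)|$ for an entire function $F$ of Pólya class with $|F|=|f|$ on $\mathbb R$ (see [24, Ch. 7]).

We may assume that $E^+\ne\mathbb R$. Then $u=\lim u_k$ vanishes somewhere, so $Pu$ and $u$ are finite everywhere. Moreover,

$$u\ge Pu-\tau\ \text{ on }\mathbb R,\qquad u\ge Pu+2\ \text{ on }E.$$

Put $g=|f|e^{-u}$. On $E$, (11) and Jensen's inequality give $\log g\le P\log g-1\le\log Pg-1$. Hence $\|g\|_E\le\|g\|/e$, and so $\|g\|\le2\|f\|_{E^c}$.

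If $t\notin E^+$, then $P^ku(t)\le k\tau$. Shifting the kernel of $P^k$ by $\operatorname{Re}z$ changes it by a factor of at most $2(1+\zeta^2/k^2)$. For any integer $k\ge\max(1,2\pi W|\operatorname{Im}z|)$, (11) and Jensen's inequality therefore give

$$|f(t+z)|\le\exp\big(k+2k\tau(1+\zeta^2/k^2)\big)\,P^kg(t+\operatorname{Re}z).$$

The operator $P^k$ is a contraction on $L^2$. Take $k=\lfloor\zeta\rfloor+1$ in general, and $k=\lfloor\sqrt\tau\,\zeta\rfloor+1$ when $z$ is real and $\tau\le1$. ∎

## References

[1] A. Zandieh, A. Zareian, M. Azghani, and F. Marvasti, "Reconstruction of sub-Nyquist random sampling for sparse and multi-band signals," arXiv preprint, Nov. 2014.

[2] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[3] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

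[4] E. Masry, "Poisson sampling and spectral estimation of continuous-time processes," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[5] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] R. F. Bass and K. Gröchenig, "Random sampling of bandlimited functions," *Israel J. Math.*, vol. 177, 2010.

[7] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] K. Gröchenig, B. M. Pötscher, and H. Rauhut, "Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices," arXiv:math/0701781.

[9] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

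[10] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," in *Proc. STOC*, 2019.

[11] J. Antezana, D. Carbajal, and J. L. Romero, "Random periodic sampling patterns for shift-invariant spaces," arXiv:2305.15261.

[12] M. Kapralov, "Sample efficient estimation and recovery in sparse FFT via isolation on average," arXiv:1708.04544.

[13] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[14] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[15] S. Bertolini, E. Florit-Simon, L. Liehr, and M. A. Taylor, "Universal completeness of exponentials," arXiv:2609.20805.

[16] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

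[17] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[18] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[20] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

[21] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Springer, 2002.

[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[23] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[24] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[25] O. Herrmann, "On the approximation problem in nonrecursive digital filter design," *IEEE Trans. Circuit Theory*, vol. 18, 1971.
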